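# Support Vector Machines, Dual Variables, and a Cube-Root Law for the Classification Error Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classification error coefficient $C$ of a support vector machine (SVM) is half the average of its dual variables. Nguyen, Huang and Joseph used the change in $C$ to measure the cost of data reduction, treating the changes in the dual variables as uncorrelated. We ask how much $C$ varies between training samples when no such assumption is made. For $m$ points and regularization parameter $\lambda$, we show that two independent samples give coefficients that differ by $u$ or more with probability at most $16\exp(-cm\max\{\lambda u^2,\sqrt\lambda\,u^3\})$. This holds for every distribution and every kernel bounded by one, and the exponent is optimal already for the Gaussian kernel on the line. The worst-case standard deviation therefore has order $\min\{1,(m\lambda)^{-1/2},(m\sqrt\lambda)^{-1/3}\}$. In particular, $C$ concentrates uniformly over distributions exactly when $m^2\lambda\to\infty$, far beyond the range $m\lambda\to\infty$ of algorithmic stability. We also obtain matching bounds for the change in $C$ under data reduction.

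**Keywords:** Support vector machines, kernel methods, dual variables, concentration of measure, data reduction.

## 1 Introduction

Training an SVM produces a dual variable $\alpha_i\in[0,1]$ for each of the $m$ training points. Nguyen, Huang and Joseph [1] call $C=\frac1{2m}\sum_i\alpha_i$ the *classification error coefficient*. They prove that it converges to the Bayes error when the kernel is universal, $\lambda\to0$ and $m\lambda\to\infty$. Steinwart [2] had obtained a closely related limit for the fraction of support vectors.

Suppose that the operator of a sensor network must decide how coarsely to quantize its measurements. Following [1], the operator can compute $C$ on a pilot batch, compute its counterpart $\tilde C$ on the quantized batch, and regard $\tilde C-C$ as the price of quantization. This is useful only if the next batch would give nearly the same number. The deviation bound in [1] assumes that the variables $\tilde\alpha_i-\alpha_i$ are uncorrelated, which would limit the fluctuations to order $m^{-1/2}$. However, the dual variables solve a single quadratic program, and a few unusual points can move all of them together.

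The standard distribution-free tool for such questions is algorithmic stability [3,4]. It bounds the fluctuations of $C$ by $O((m\lambda)^{-1/2})$. This is vacuous under the common practice of fixing the cost parameter of the SVM, which corresponds to $\lambda\asymp1/m$. Later refinements [5,6,7] sharpen the comparison between empirical and population risks, but their bounds also contain the term $1/(m\lambda)$. Concentration of excess risks has been proved under margin or curvature conditions [8,9], and sharp risk bounds are known for the SVM on separable data [10]. Free energies of related perceptron models are known to concentrate for particular data distributions [11,12]. We are not aware of any work that determines the fluctuations of the sum of the dual variables for arbitrary data.

This paper determines them, and makes three contributions. (i) We find the worst-case tail of $C$ up to constants in the exponent. The standard deviation has three regimes:

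| Regularization | Worst-case standard deviation of $C$ |
|---|---|
| $m^{-1/2}\le\lambda\le\lambda_0$ | $(m\lambda)^{-1/2}$ |
| $m^{-2}\le\lambda\le m^{-1/2}$ | $(m\sqrt\lambda)^{-1/3}$ |
| $\lambda\le m^{-2}$ | $1$ |

Here $\lambda_0$ is an absolute constant. At $\lambda=1/m$ the rate is $m^{-1/6}$. We also find the worst-case rate for the optimal value of the SVM, which is $\min\{1,(m\sqrt\lambda)^{-1/2}\}$. (ii) For a data reduction that moves each feature vector by at most $\varepsilon$, we show that the worst-case standard deviation of $\tilde C-C$ is the smaller of the tabulated rate and $(\varepsilon/\sqrt\lambda)^{1/2}$, provided that $\varepsilon\gtrsim\sqrt\lambda/m$. (iii) To prove these results, we give a Bernstein inequality for statistics whose increments are dominated by those of a bounded vector. It involves no dimension, covering number or logarithmic factor.

Section 2 fixes notation and describes the data reduction model. Section 3 presents the upper bounds and the ideas behind them. Section 4 evaluates their tightness, and Section 5 concludes. Proofs are collected in the Appendix.

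## 2 SVM, Dual Variables and Data Reduction

### 2.1 SVM Background

Let $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ be a measurable kernel with separable feature space $\mathcal H$. For training data $(x_i,y_i)_{i=1}^m$ with $y_i=\pm1$, put $z_i=y_i\Phi(x_i)$. With the hinge loss $\phi(t)=(1-t)_+$, the optimal value of the SVM is

$$V=\min_{w\in\mathcal H}\ \frac1m\sum_i\phi(\langle w,z_i\rangle)+\frac\lambda2\|w\|^2=\max_{0\le\alpha\le1}\ \frac1m\sum_i\alpha_i-\frac1{2\lambda}\Big\|\frac1m\sum_i\alpha_iz_i\Big\|^2. \tag{1}$$

A pair $(w,\alpha)$ with $0\le\alpha\le1$ is optimal if and only if

$$\lambda w=\frac1m\sum_i\alpha_iz_i,\qquad \alpha_i=1\ \text{ if }\langle w,z_i\rangle<1,\qquad\alpha_i=0\ \text{ if }\langle w,z_i\rangle>1. \tag{2}$$

We call $\langle w,z_i\rangle$ the *margin* of point $i$ and $\alpha_i/m$ its *weight*.

**Definition 1** ([1]). *The classification error coefficient is $C=\frac1{2m}\sum_i\alpha_i$, where $\alpha$ is optimal in* (1).

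Equations (1) and (2) give

$$2C=V+\frac\lambda2\|w\|^2,\qquad\lambda\|w\|^2\le2C\le1. \tag{3}$$

Thus $C$ is well defined even when $\alpha$ is not unique. Our standing assumption is:

**A0.** The training points are i.i.d., $K(x,x)\le1$ for all $x$, and $0<\lambda\le1$.

The restriction on $\lambda$ is harmless, since (2) gives $C=1/2$ whenever $\lambda\ge1$.

### 2.2 Data Reduction

A data reduction replaces $x_i$ by $\tilde x_i$ and keeps the label. A tilde marks quantities computed from the reduced data. We measure the amount of reduction in feature space:

**A1.** The triples $(x_i,\tilde x_i,y_i)$ are i.i.d., and $\|\Phi(\tilde x_i)-\Phi(x_i)\|\le\varepsilon$.

This covers quantization, with or without independent dithering. For a Gaussian kernel of width $\omega$ we have $\|\Phi(\tilde x)-\Phi(x)\|\le\|\tilde x-x\|/\omega$, so $\varepsilon$ can be read off from the bin size. Entrywise sparsification of the kernel matrix is not covered.

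## 3 Fluctuations of the Coefficient and Effects of Data Reduction

A prime on a statistic denotes its value on an independent sample of the same size. Thus $\operatorname{Var}C=\frac12\mathrm E(C-C')^2$. Constants written $c,c_1,\dots$, and those implicit in $\asymp$ and $\lesssim$, are positive and absolute.

### 3.1 Concentration of the Classification Error Coefficient

Define the exponents

$$\Gamma_C(u)=m\max\{\lambda u^2,\ \sqrt\lambda\,u^3\},\qquad\Gamma_V(u)=m\sqrt\lambda\,u^2.$$

**Theorem 1.** *Under* A0*, for all $0<u\le1$,*

$$\mathrm P(|C-C'|\ge u)\le16e^{-c\,\Gamma_C(u)},\qquad\mathrm P(|V-V'|\ge u)\le8e^{-c\,\Gamma_V(u)}.$$

**Remark.** (i) By (3), the training hinge loss equals $2V-2C$, and $\lambda\|w\|^2=4C-2V$. Both therefore concentrate when $m^2\lambda\to\infty$. (ii) The solution $w$ itself need not concentrate in this range. If all sampled vectors $z_i$ are orthonormal, independent samples give orthogonal solutions, while $C=\frac12\min\{1,m\lambda\}$ for both.

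### 3.2 Effects of Data Reduction

Write $D=\tilde C-C$.

**Theorem 2.** *Under* A0 *and* A1*, we always have $|D|\le2(\varepsilon/\sqrt\lambda)^{1/2}$. Moreover, for $0<u\le1$,*

$$\mathrm P(|D-D'|\ge u)\le32e^{-c\,\Gamma_C(u)}.$$

The second statement treats $C$ and $\tilde C$ separately. One might expect their fluctuations to cancel when $\varepsilon$ is small, and one might also expect a bound linear in $\varepsilon$. Theorem 4 below shows that both expectations fail in the worst case.

### 3.3 Technical Issues

It is convenient to let the sample size vary while keeping $\mu=m\lambda$ fixed. For a multiset $S$ of at most $2m$ points in the unit ball of $\mathcal H$, let

$$F(S)=\min_w\ \sum_{z\in S}\phi(\langle w,z\rangle)+\frac\mu2\|w\|^2.$$

Let $w(S)$ be the minimizer and $\xi(z,S)=\phi(\langle w(S),z\rangle)$ the slack of $z$. As in (3), $\mu\|w(S)\|^2\le|S|$. Hence

$$\|w(S)\|\le W:=\sqrt{2/\lambda},\qquad\sum_{z\in S}\xi(z,S)\le2m. \tag{4}$$

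For $|S|<2m$ and any function $T$ of multisets, write $\nabla_zT(S)=T(S+z)-T(S)$.

**Lemma 1.** *We have $\langle\nabla_zw,z\rangle\ge0$, $\|\nabla_zw\|\le1/\mu$, and*

$$0\le\nabla_zF(S)\le\min\{2W,\ \xi(z,S+z)+\langle\nabla_zw(S),z\rangle\}.$$

The usual next step is to bound the last inner product by $1/\mu$. With the Efron–Stein inequality, this gives $\operatorname{Var}V\lesssim(m\sqrt\lambda)^{-1}+(m^3\lambda^2)^{-1}$, which is vacuous below $\lambda=m^{-3/2}$. Pointwise leave-one-out bounds cannot remove the second term. To see this, take $m/2$ orthonormal vectors $e_i$ and $m/2$ copies of $-\frac2m\sum_ie_i$. If $m^2\lambda\ge2$, deleting any one $e_i$ lowers $F$ by $1+1/(2\mu)$.

We use instead the fact that the bound in Lemma 1 is *linear* in $\nabla_zw$, so that it survives conditional expectation. Apart from the slacks, the martingale increments of $F$ are then controlled by those of $w$. The latter are orthogonal, and their expected squared norms sum to at most $W^2$, however unstable $w$ may be. The next result is the exponential form of this observation.

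**Proposition 1.** *Let $T(S)\in\mathbb R$, $\psi(S)\in\mathcal H$ and $\eta(z,S)\ge0$ be measurable functions, defined for multisets $S$ of at most $2m$ points in the unit ball of $\mathcal H$. Suppose that, for constants $a,b>0$:*

*(i) $\|\psi(S)\|\le b$ and $\sum_{z\in S}\eta(z,S)^2\le a^2$ for all $S$;*

*(ii) $|\nabla_zT(S)|\le\min\{b,\ \eta(z,S+z)+\langle\nabla_z\psi(S),z\rangle\}$ for all $z$ and all $|S|<2m$.*

*Put $v=8a^2+24b^2$. If $S,S'$ are independent i.i.d. samples of size $m$ from the same distribution, then for all $x>0$,*

$$\mathrm P(|T(S)-T(S')|\ge x)\le8\exp\Big(-\min\Big\{\frac{x^2}{64v},\frac x{16b}\Big\}\Big).$$

The proof uses the entropy method and Herbst's argument [13]. Keeping the conditional expectations of add-one-point increments follows the martingale approach to Poisson functionals [14,15]. Comparing two martingales through their increments goes back to Burkholder's differential subordination [16].

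Proposition 1 applies directly to $F$. To reach $C$, we approximate the term $\frac\lambda2\|w\|^2$ in (3) by a difference quotient in $\mu$, a familiar device for free energies [17]. Let a hat mark quantities computed with $(1+\delta)\mu$ in place of $\mu$, where $0<\delta\le1$. Put $H=\hat F-F$.

**Lemma 2.** *(a) If $|S|=m$, then $0\le2mC-F-H/\delta\le\delta m$ and $|\hat C-C|\le\delta/2$.*

*(b) If $|S|<2m$, then $|\nabla_zH(S)|\le\delta W$.*

Part (b) allows us to truncate the slacks at $\delta W$, so $H$ fluctuates by $O(\sqrt{\delta mW}+W)$. For $\delta\ge W/m$, part (a) then bounds the fluctuations of $C$ by a constant times $\delta+\sqrt{W/(\delta m)}$. The two terms balance at $\delta=(W/m)^{1/3}$, which explains the cube root.

### 3.4 Practical Issues

In applications $\lambda$ is often tuned on the data. Apply Theorem 1 on the grid $\lambda_*(1+u)^j$, $j\ge0$, and Lemma 2(a) between grid points. This gives

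$$\mathrm P\Big(\sup_{\lambda\ge\lambda_*}|C(\lambda)-C'(\lambda)|>2u\Big)\le16\sum_{j\ge0}\exp\big(-cm\sqrt{\lambda_*}\,(1+u)^{j/2}u^3\big).$$

For fixed $u$, the right side tends to zero when $m^2\lambda_*\to\infty$. A pilot batch then predicts the whole curve $\lambda\mapsto C(\lambda)$ for a later batch of the same size. The same holds for $\tilde C$ and $D$.

The results also quantify the assumption of uncorrelated changes in [1]. Choose dual solutions of minimal Euclidean norm, so that the variables $d_i=\tilde\alpha_i-\alpha_i$ are exchangeable. Then

$$\operatorname{Cov}(d_1,d_2)=4\operatorname{Var}D+O(1/m).$$

The covariance thus tends to zero whenever $m^2\lambda\to\infty$. By Corollary 1 below, it can still be much larger than $1/m$, in which case it dominates the variance of $D$.

## 4 Evaluation

Our claims concern the worst case, so we evaluate the bounds on distributions for which the SVM can be solved exactly. Below, $m_0,\lambda_0,u_0$ are positive absolute constants, and the distributions may depend on $m$, $\lambda$ and $u$.

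**Tightness for the coefficient.**

**Theorem 3.** *Let $K(x,x')=e^{-(x-x')^2/2}$, $m\ge m_0$, $0<\lambda\le\lambda_0$ and $0<u\le u_0$. For each $T\in\{C,V\}$, there is a distribution with at most four atoms in $[-1,2]\times\{\pm1\}$ such that*

$$\mathrm P(|T-T'|\ge u)\ge c_1e^{-c_2\Gamma_T(u)}.$$

In the example for $C$, most of the data lie on two oppositely labeled atoms at distance of order $\sqrt\lambda$. Both have margin one. Further away lies a less frequent pair of atoms, also oppositely labeled, whose contributions to $w$ nearly cancel. A random imbalance in this pair must be offset by the weights of the first pair, which magnify it by a factor of order $\lambda^{-1/2}$.

**Tightness under data reduction.**

**Theorem 4.** *Let $K$ be the linear kernel on the unit disc of $\mathbb R^2$. Suppose that $m\ge m_0$, $0<\lambda\le\lambda_0$, $\varepsilon\ge c_3\sqrt\lambda/m$ and $0<u\le u_0\min\{1,(\varepsilon/\sqrt\lambda)^{1/2}\}$. There are a distribution and a deterministic reduction satisfying* A1 *such that*

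$$\mathrm P(|D-D'|\ge u)\ge c_1e^{-c_2\Gamma_C(u)}.$$

Integrating the upper tails, and applying the lower bounds at the largest admissible $u$ whose exponent is at most one, gives the standard deviations.

**Corollary 1.** *Let $m\ge m_0$ and $0<\lambda\le\lambda_0$, and put $\Delta=\min\{1,(m\lambda)^{-1/2},(m\sqrt\lambda)^{-1/3}\}$. Taking suprema over all kernels, distributions and reductions that satisfy our assumptions,*

$$\sup\operatorname{sd}(C)\asymp\Delta,\qquad\sup\operatorname{sd}(V)\asymp\min\{1,(m\sqrt\lambda)^{-1/2}\}.$$

*If also $\varepsilon\ge c_3\sqrt\lambda/m$, then*

$$\sup\operatorname{sd}(\tilde C-C)\asymp\min\{\Delta,(\varepsilon/\sqrt\lambda)^{1/2}\}.$$

*In particular, $C-\mathrm EC\to0$ in probability, uniformly over distributions and kernels, if and only if $m^2\lambda\to\infty$.*

## 5 Conclusion

We have determined the worst-case sampling fluctuations of the classification error coefficient and of its change under data reduction. The stability bound is sharp down to $\lambda=m^{-1/2}$. Below that point a cube-root law takes over, and concentration persists until $\lambda$ reaches order $m^{-2}$.

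These results concern fluctuations only, and do not bound the bias of $C$ as an estimate of the test error. We have not optimized the constants. For extremely fine reductions, with $\varepsilon<c_3\sqrt\lambda/m$, Theorem 2 remains valid but we do not claim that it is tight.

## Appendix

**Proof of Lemma 1:** Let $L$ be the objective defining $F(S)$. It is $\mu$-strongly convex. Put $w=w(S)$ and $w_+=w(S+z)$. Optimality gives $0\in\partial L(w)$ and $\alpha z\in\partial L(w_+)$ for some $\alpha\in[0,1]$. Therefore

$$\alpha\langle w_+-w,z\rangle\ge\mu\|w_+-w\|^2,$$

which proves the first two claims.

Since $\phi\ge0$, we have $\nabla_zF\ge0$. Evaluating the new objective at $w$ gives $\nabla_zF\le\phi(\langle w,z\rangle)$. This is at most $1+W\le2W$. Because $\phi$ is 1-Lipschitz and $\langle w_+-w,z\rangle\ge0$, it is also at most $\phi(\langle w_+,z\rangle)+\langle w_+-w,z\rangle$. ∎

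**Proof of Lemma 2:** The vectors $-\mu w$ and $-(1+\delta)\mu\hat w$ are subgradients of the total hinge loss at $w$ and $\hat w$. Monotonicity of subgradients gives $\langle(1+\delta)\hat w-w,\hat w-w\rangle\le0$, and hence

$$\|\hat w-w\|\le\delta\|\hat w\|. \tag{5}$$

(a) Evaluating each objective at the minimizer of the other gives

$$\frac{\delta\mu}2\|\hat w\|^2\le H\le\frac{\delta\mu}2\|w\|^2.$$

Together with (5), this yields $\|\hat w\|\le\|w\|\le(1+\delta)\|\hat w\|$. By (3),

$$0\le2mC-F-\frac H\delta\le\frac\mu2\|w\|^2\big(1-(1+\delta)^{-2}\big)\le\delta m.$$

Also, $2m(\hat C-C)=H+\frac\mu2\big((1+\delta)\|\hat w\|^2-\|w\|^2\big)$. Each of these two terms has absolute value at most $\delta m/2$.

(b) Add $s\,\phi(\langle w,z\rangle)$ to the objective for $S$, where $0\le s\le1$, and let $w_s$ be the minimizer. The minimum is a concave Lipschitz function of $s$ with supergradient $\phi(\langle w_s,z\rangle)$. Hence

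$$\nabla_zF=\int_0^1\phi(\langle w_s,z\rangle)\,ds,$$

and likewise for $\hat F$. The norm bound in (4) and inequality (5) hold for these weighted problems with the same proofs. Thus $\|\hat w_s-w_s\|\le\delta W$, and the claim follows by subtracting the two integrals. ∎

**Proof of Proposition 1:** Let $\zeta_1,\dots,\zeta_{2m}$ be independent. Each is *blank* with probability $1/2$, and is otherwise drawn from the sampling distribution. Write $T$ and $\psi$ for the values on the multiset of non-blank points. Write $T^i$ and $\psi^i$ for the values after $\zeta_i$ has been made blank.

Put $\Delta_i=|T-T^i|$. Let $\eta_i$ be the value of $\eta$ at $\zeta_i$ in the full multiset, with $\eta_i=0$ for a blank. Reading a blank as zero in inner products, we have

$$\Delta_i\le b,\qquad\Delta_i\le\eta_i+\langle\psi-\psi^i,\zeta_i\rangle,\qquad\sum_i\eta_i^2\le a^2. \tag{6}$$

Fix $\theta$ with $|\theta|\le1/(8b)$, and put $Y=e^{\theta T}$ and $Y^i=e^{\theta T^i}$. Then

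$$|Y-Y^i|\le2|\theta|\Delta_iY,\qquad e^{-1/8}\le Y/Y^i\le e^{1/8}. \tag{7}$$

Let $\mathrm Q$ be the probability measure with density $Y/\mathrm EY$. A subscript $i$ on an expectation denotes conditioning on $\zeta_1,\dots,\zeta_i$. Define

$$M_i=\mathrm E_iY,\qquad X_i=\mathrm E_i^{\mathrm Q}\psi,\qquad G_i=\mathrm E_i^{\mathrm Q}\Delta_i,$$

$$\bar M_i=\mathrm E_iY^i,\qquad\bar X_i=\mathrm E_i[Y^i\psi^i]/\bar M_i.$$

The variables $\bar M_i$ and $\bar X_i$ depend only on $\zeta_1,\dots,\zeta_{i-1}$. They equal $M_i$ and $X_i$ when $\zeta_i$ is blank. By (7), both $M_i$ and $M_{i-1}$ lie within a factor $e^{1/8}$ of $\bar M_i$.

*Step 1: comparison with the vector martingale.* Since $\mathrm E_i[Y^i(\psi^i-\bar X_i)]=0$, inequality (7) gives

$$\|\mathrm E_i^{\mathrm Q}\psi^i-\bar X_i\|=\frac{\|\mathrm E_i[(Y-Y^i)(\psi^i-\bar X_i)]\|}{M_i}\le4b|\theta|G_i\le\frac{G_i}2.$$

Apply $\mathrm E_i^{\mathrm Q}$ to the middle inequality in (6). The vector $\zeta_i$ is fixed by the conditioning and has norm at most one. Thus $G_i\le\mathrm E_i^{\mathrm Q}\eta_i+\|X_i-\bar X_i\|+G_i/2$, that is,

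$$G_i\le2\,\mathrm E_i^{\mathrm Q}\eta_i+2\|X_i-\bar X_i\|. \tag{8}$$

Under $\mathrm Q$, given $\zeta_1,\dots,\zeta_{i-1}$, the variable $\zeta_i$ is blank with probability $\bar M_i/(2M_{i-1})\ge1/3$. If a random vector $U$ vanishes with probability at least $1/3$, then Cauchy–Schwarz gives $\|\mathrm EU\|^2\le\frac23\mathrm E\|U\|^2$. Hence $\mathrm E\|U\|^2\le3\,\mathrm E\|U-\mathrm EU\|^2$.

Apply this conditionally to $U=X_i-\bar X_i$. Since $(X_i)$ is a $\mathrm Q$-martingale bounded by $b$,

$$\sum_i\mathrm E^{\mathrm Q}\|X_i-\bar X_i\|^2\le3\sum_i\mathrm E^{\mathrm Q}\|X_i-X_{i-1}\|^2\le3b^2.$$

Squaring (8) and using Jensen's inequality now yields

$$\sum_i\mathrm E^{\mathrm Q}G_i^2\le8a^2+24b^2=v. \tag{9}$$

*Step 2: the entropy bound.* By (7), $|M_i-\bar M_i|\le2|\theta|G_iM_i$. Using $\log t\le t-1$ and $M_i/M_{i-1}\le e^{1/4}$, we obtain

$$\mathrm E_{i-1}^{\mathrm Q}\log\frac{M_i}{M_{i-1}}\le\frac{\operatorname{Var}_{i-1}M_i}{M_{i-1}^2}\le\frac{\mathrm E_{i-1}(M_i-\bar M_i)^2}{M_{i-1}^2}\le6\theta^2\,\mathrm E_{i-1}^{\mathrm Q}G_i^2.$$

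Let $\ell(\theta)=\log\mathrm Ee^{\theta T}$. Take $\mathrm Q$-expectations and sum over $i$. By (9),

$$\theta\frac{d\ell}{d\theta}-\ell=\mathrm E^{\mathrm Q}\log\frac Y{M_0}\le6v\theta^2.$$

So $\ell(\theta)/\theta$ has derivative at most $6v$, and it tends to $\mathrm ET$ at zero. Integration gives, for either sign of $\theta$,

$$M_0\le\exp(\theta\,\mathrm ET+6v\theta^2). \tag{10}$$

*Step 3: return to a fixed sample size.* Let $Z_k$ be the expectation of $e^{\theta T}$ for an i.i.d. sample of size $k$. Let $N$ be the number of non-blank points, so that $M_0=\mathrm EZ_N$. For $1\le k\le2m$, put

$$q_k=\mathrm P(N=k\mid\zeta_1\text{ is not blank})=\binom{2m-1}{k-1}2^{1-2m}.$$

We have $\mathrm P(N\ge k)=q_k/2+\sum_{j>k}q_j$. Since $(q_k)$ is log-concave, the ratio $\mathrm P(N\ge k)/q_k$ is nonincreasing in $k$. Moreover, $\mathrm P(N\ge m+1)\le1/2$ and $q_{m+1}=\binom{2m}m4^{-m}\ge1/(2\sqrt m)$.

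It follows that $\mathrm P(N\ge k)\le\sqrt m\,q_k$ for $k>m$. By symmetry, $\mathrm P(N<k)\le\sqrt m\,q_k$ for $k\le m$. Telescoping between $N$ and $m$ therefore gives

$$|Z_m-M_0|\le\sqrt m\sum_kq_k|Z_k-Z_{k-1}|\le2\sqrt m\,\mathrm E|Y-Y^1|\le4\sqrt m\,|\theta|M_0\,\mathrm E^{\mathrm Q}\Delta_1.$$

For the middle inequality, note that $Z_k-Z_{k-1}$ is the conditional mean of $Y-Y^1$ given that $N=k$ and $\zeta_1$ is not blank.

The measure $\mathrm Q$ is exchangeable, so (9) implies

$$\mathrm E^{\mathrm Q}\Delta_1=\frac1{2m}\sum_i\mathrm E^{\mathrm Q}G_i\le\sqrt{\frac v{2m}}.$$

Thus $Z_m\le(1+3|\theta|\sqrt v)M_0\le2e^{2v\theta^2}M_0$. Combine this with (10) at both $\theta$ and $-\theta$ to get

$$\mathrm Ee^{\theta(T(S)-T(S'))}\le4e^{16v\theta^2}.$$

Markov's inequality with $\theta=\min\{x/(32v),1/(8b)\}$, applied to each tail, completes the proof. ∎

**Proof of Theorem 1:** Apply Proposition 1 with $T=F$, $\psi=w$ and $\eta=\xi$. Every slack is at most $2W$. By (4) and Lemma 1, we may take $a^2=4mW$ and $b=2W$. If $m\ge W$, then $v\le128mW$, and so

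$$\mathrm P(|F-F'|\ge mu/2)\le8\exp(-2^{-15}mu^2/W). \tag{11}$$

If $m<W$, the right side exceeds one and (11) is trivial. Since $F=mV$, this proves the claim for $V$.

Next take $\delta=u$. Lemma 1 applies to both $F$ and $\hat F$, and the inner products in it are nonnegative. With Lemma 2(b), it gives

$$|\nabla_zH|\le\min\{uW,\ \xi(z,S+z)+\hat\xi(z,S+z)\}+\langle\nabla_z(w+\hat w),z\rangle.$$

Apply Proposition 1 with $T=H$, $\psi=w+\hat w$ and $\eta=\min\{uW,\xi+\hat\xi\}$. By (4), we may take $a^2=4umW$ and $b=2W$. If $um\ge W$, then $v\le128umW$, and so

$$\mathrm P(|H-H'|\ge mu^2/2)\le8\exp(-2^{-15}mu^3/W). \tag{12}$$

If $um<W$, this is again trivial.

By Lemma 2(a),

$$2m|C-C'|\le|F-F'|+|H-H'|/u+um.$$

Hence $|C-C'|\ge u$ implies one of the events in (11) and (12). Its probability is at most $16\exp(-2^{-16}m\sqrt\lambda\,u^3)$.

The other exponent comes from the usual stability argument. By Lemma 1, replacing one point changes $F$ by at most $2W$ and $w$ by at most $2/\mu$. By (3), it changes $C$ by at most $2W/m$. The bounded differences inequality [13] states that a function of $n$ independent variables, each of which can change it by at most $d$, deviates from its mean by $u$ or more with probability at most $2e^{-2u^2/(nd^2)}$. Applied to $C-C'$, it gives $2e^{-m\lambda u^2/8}$. The better of the two bounds proves the theorem. ∎

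**Proof of Theorem 2:** Put $t=\varepsilon/\sqrt\lambda$. Both minimizers lie in the ball of radius $\lambda^{-1/2}$, on which the two primal objectives differ by at most $t$. Hence $|\tilde V-V|\le t$. Adding the strong convexity inequalities at the two minimizers gives $\lambda\|\tilde w-w\|^2\le2t$.

By (3), $2|D|\le t+\sqrt{2t}$. This proves $|D|\le2\sqrt t$ when $t\le1$, and otherwise we use $|D|\le1/2$. The tail bound follows from Theorem 1, applied to $C$ and $\tilde C$ at $u/2$. ∎

**Preliminaries for the lower bounds.** Put $\tau=1/20$ and $h=\sqrt{\lambda/\tau}$. Decreasing $\lambda_0$ makes $h$ as small as required.

The examples have two *rare* atoms, with probabilities $\pi_+,\pi_-$ and empirical frequencies $p_+,p_-$. Two *common* atoms share the remaining probability equally. Given $r>0$, call a sample *regular* if $|p_\pm-\pi_\pm|\le r$ and each common atom has frequency at least $1/4$. On a regular sample, any total weight in $[0,1/4]$ is feasible for a common atom.

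**Lemma 3.** *Suppose that $\pi_+\le1/20$, $\pi_+\le\pi_-\le2\pi_+$, $r\le\pi_+/2$ and $mr^2/\pi_+\ge64$. For any signs $\sigma_+,\sigma_-$, the probability that the sample is regular and satisfies $\sigma_\pm(p_\pm-\pi_\pm)\ge r/2$ is at least $c\exp(-3mr^2/\pi_+)$.*

*Proof.* The hypotheses give $mr\ge128$. So at least $(mr/4)^2\ge4m\pi_+$ pairs of counts $(mp_+,mp_-)$ are admissible, and each count lies in $[m\pi_+/2,3m\pi_+]$.

By Stirling's formula, each admissible pair has trinomial probability at least $c(m\pi_+)^{-1}e^{-m\,\mathrm{KL}}$. Here $\mathrm{KL}$ is the relative entropy of $(p_+,p_-,1-p_+-p_-)$ with respect to its mean. It is at most the corresponding $\chi^2$ divergence, which is at most $3r^2/\pi_+$.

Given the rare counts, at least $4m/5$ points are divided between the common atoms by fair coin tosses. By Chebyshev's inequality, each atom receives at least $m/4$ of them with probability at least $1/2$. ∎

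**Proof of Theorem 3:** The common atoms are $(h,+1)$ and $(-h,-1)$. We identify elements of $\mathcal H$ with functions, and use a dot for differentiation. Define

$$I=\frac{\Phi(h)-\Phi(-h)}{1-e^{-2h^2}},\qquad J=\frac{\Phi(h)+\Phi(-h)}{1+e^{-2h^2}}.$$

These functions are orthogonal, with $I(\pm h)=\pm1$ and $J(\pm h)=1$. Let $\Pi_h$ be the projection onto the orthogonal complement of their span.

The map $\Phi$ is smooth and 1-Lipschitz, and $\Phi(0),\dot\Phi(0)$ are orthonormal. As $h\to0$, we have $J\to\Phi(0)$ and $hI\to\dot\Phi(0)$ in $\mathcal H$, where $\dot\Phi(0)$ is the function $xe^{-x^2/2}$. Consequently $\Pi_h$ converges in operator norm to a projection $\Pi_0$, and

$$(\Pi_0\Phi(1))(x)=e^{-(1+x^2)/2}(e^x-1-x).$$

Convergence in $\mathcal H$ implies uniform convergence of functions and of their first derivatives.

*Step 1: solving for the common atoms.* Suppose that the rare points receive total weight $s$ and contribute $g$ to the sum $\frac1m\sum_i\alpha_iz_i$. Consider

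$$w=I+\Pi_hg/\lambda. \tag{13}$$

Both common atoms have margin one. The vector $\lambda w-g$ lies in the span of $I$ and $J$, so it equals $a_1\Phi(h)-a_2\Phi(-h)$ for some $a_1,a_2$. Taking inner products with $I$ and $J$ gives

$$a_1+a_2=\lambda\|I\|^2-\langle g,I\rangle,\qquad a_1-a_2=-\langle g,J\rangle.$$

Assume that

$$\|g/(\tau h)+\beta\Phi(1)\|\le1/2\quad\text{for some }\beta\in[0,3]. \tag{14}$$

For small $h$, it follows that $\tau/3\le a_1+a_2\le4\tau$ and $|a_1-a_2|\le4\tau h$. Hence $a_1,a_2\in[0,1/4]$. If the common frequencies are at least $1/4$ and the rare points satisfy the margin conditions in (2), then (13) is optimal and

$$2C=\lambda\|I\|^2-\langle g,I\rangle+s. \tag{15}$$

*Step 2: the example for $C$.* Let $\beta_0=e^{1/2}/(e-2)<3$. The function

$$f_0=\dot\Phi(0)-\beta_0\Pi_0\Phi(1),\qquad f_0(x)=e^{-x^2/2}\Big(x-\frac{e^x-1-x}{e-2}\Big),$$

vanishes at $1$ and has derivative $-e^{-1/2}/(e-2)<-0.8$ there.

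Take small $\nu,\gamma>0$ and put $\kappa=\max\{h,\gamma\}$. Place the rare atoms at $(1+\kappa,+1)$ and $(1-\kappa,-1)$, with

$$\pi_+=\frac{\nu\tau h}\kappa,\qquad\pi_-=\pi_++\beta\tau h,\qquad r=\frac{\tau\gamma h}4.$$

Give every rare point $\alpha_i=1$, so that $g=p_+\Phi(1+\kappa)-p_-\Phi(1-\kappa)$. When $p_\pm=\pi_\pm$,

$$\frac g{\tau h}=\nu\,\frac{\Phi(1+\kappa)-\Phi(1-\kappa)}\kappa-\beta\Phi(1-\kappa),$$

and the first term has norm at most $2\nu$. Choose $\beta$ so that the function (13) then vanishes at $1$. This is a linear equation in $\beta$. As $h,\kappa,\nu\to0$, its solution tends to $\beta_0$, and $hw\to f_0$ in $\mathcal H$.

We can therefore fix absolute constants $\nu\le1$ and $\gamma_0\le\nu/3$ with the following property. Whenever $h,\gamma\le\gamma_0$ and $p_\pm=\pi_\pm$, we have $0\le\beta\le3$, the norm in (14) is at most $1/4$, and $h\dot w\le-1/2$ on $[1-\kappa,1+\kappa]$. In particular, both rare atoms have margin at most $-\kappa/(2h)$.

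On any regular sample, $g$ differs from this central value by at most $2r$ in norm. Thus (14) still holds, and the margins move by at most $2r/\lambda=\gamma/(2h)\le\kappa/(2h)$. The rare margins remain nonpositive, so (15) applies:

$$2C=\lambda\|I\|^2+p_+\big(1-I(1+\kappa)\big)+p_-\big(1+I(1-\kappa)\big).$$

After decreasing $\gamma_0$ if necessary, the coefficient of $p_+$ is negative and that of $p_-$ is at least $1/(2h)$. Also,

$$mr^2/\pi_+\asymp m\gamma^2h\kappa\asymp\Gamma_C(\gamma).$$

Apply Lemma 3 to the two samples, with sign patterns $(-,+)$ and $(+,-)$. For $T=C$ and a sufficiently large absolute constant $\Lambda$, we obtain

$$\mathrm P(|T-T'|\ge c_4\gamma)\ge c_5e^{-c_6\Gamma_T(\gamma)}\quad\text{whenever }\gamma\le\gamma_0\text{ and }\Gamma_T(\gamma)\ge\Lambda. \tag{16}$$

*Step 3: the example for $V$.* Now put all the rare mass at $(1,-1)$, and let $p$ be its empirical frequency. Define

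$$L=1+I(1)\asymp1/h,\qquad s_*=\frac{\lambda L}{\|\Pi_h\Phi(1)\|^2}.$$

Then $s_*/(\tau h)\to\beta_0$ as $h\to0$. Give this atom the weight $s=\min\{p,s_*\}$, so that $g=-s\Phi(1)$. Condition (14) holds, and the margin of the atom is $1-L(1-s/s_*)$. Thus (2) holds whenever the common frequencies are at least $1/4$. Equations (15) and (3) give

$$2C=\lambda\|I\|^2+Ls,\qquad V=\frac\lambda2\|I\|^2+Ls\Big(1-\frac s{2s_*}\Big). \tag{17}$$

To use Lemma 3, regard the rare atom as two coincident atoms with $\pi_\pm=s_*/8$, and take $r=\gamma\pi_+/2$. On regular samples, $V$ increases with $p$ at a rate of at least $L/2$. Moreover, $Lr\asymp\gamma$ and $mr^2/\pi_+\asymp\Gamma_V(\gamma)$. The sign patterns $(+,+)$ and $(-,-)$ give (16) for $T=V$.

*Step 4: all values of $u$.* Suppose first that $\Gamma_T(\gamma_0)\ge\Lambda$. For $u\le c_4\gamma_0$, apply (16) with the smallest $\gamma\ge u/c_4$ such that $\Gamma_T(\gamma)\ge\Lambda$. Then $\gamma\le\gamma_0$ and $\Gamma_T(\gamma)\lesssim1+\Gamma_T(u)$, which proves the claim.

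Otherwise $mh\lesssim1$. Use the example of Step 3 with rare probability $1/m$. For $m\ge m_0$, with probability bounded below, the first sample contains no rare point, the second contains exactly one, and all common frequencies are at least $1/4$. By (17), both $|C-C'|$ and $|V-V'|$ are then at least $\frac L2\min\{1/m,s_*\}\gtrsim1$. Taking $u_0$ small enough completes the proof. ∎

**Proof of Theorem 4:** We specify the distribution of $z=yx$. The label can be taken to be an independent fair sign, with $x=yz$. Choose parameters with

$$\max\{h,\gamma\}\le\kappa\le1/10,\qquad h/\kappa\le\rho\le1. \tag{18}$$

The common and rare atoms are, respectively,

$$z_1=h(1,1),\quad z_2=h(1,1-\gamma),\qquad z_\pm=\rho\,(-\kappa,\pm\tfrac12).$$

The reduction multiplies $\pm z_2$ by $1+\gamma^2$ and fixes all other points. It moves no point by more than $\sqrt2\gamma^2h$. Define

$$a=\tau+\frac{\rho\kappa}h(p_++p_-),\qquad\chi=a+\frac\rho{2h}(p_+-p_-).$$

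Set $\pi_+=\tau h/(\rho\kappa)$ and $r=\tau\gamma h/(2\rho)$. Choose $\pi_-$ so that $\chi=\gamma\tau/2$ when $p_\pm=\pi_\pm$, namely

$$\pi_-=\pi_+\,\frac{\frac12+\kappa+\kappa(1-\gamma/2)}{\frac12-\kappa}\in[\pi_+,2\pi_+].$$

On regular samples, $\tau\le a\le5\tau=1/4$ and $0\le\chi\le\gamma\tau$. We solve both programs on such samples, giving every rare point $\alpha_i=1$.

*Original data.* Take $w=(1/h,0)$. Give $z_1$ and $z_2$ the total weights $a-\chi/\gamma$ and $\chi/\gamma$, which lie in $[0,1/4]$. The weighted sum of all points is $(\tau h,0)=\lambda w$. Both common atoms have margin one, and the rare margins are negative. So (2) holds, and $2C=a+p_++p_-$.

*Reduced data.* Take $\tilde w=(1/h-t,\,t)$, where $t=\chi/(2\tau h)\in[0,\gamma/(2h)]$. Give $z_1$ the weight $a-\chi/2$ and $\tilde z_2$ the weight zero. The weighted sum is $(\tau h-h\chi/2,\,h\chi/2)=\lambda\tilde w$.

The margin of $z_1$ is one. The margin of $\tilde z_2$ is at least $(1+\gamma^2)(1-\gamma^2/2)\ge1$. The rare margins are at most $\rho\big(-\kappa/(2h)+\gamma/(4h)\big)\le0$. So (2) holds, and $2\tilde C=a-\chi/2+p_++p_-$.

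Hence $D=-\chi/4$ on regular samples. Put $B=mr^2/\pi_+=m\gamma^2h\kappa/(80\rho)$. If $B\ge64$, Lemma 3 with sign patterns $(+,-)$ and $(-,+)$ gives

$$\mathrm P(|D-D'|\ge\gamma\tau/8)\ge c\,e^{-6B}. \tag{19}$$

It remains to choose the parameters. Take $\gamma=\max\{160u,\ 800/\sqrt m\}$. For suitable $m_0,\lambda_0,u_0$ and $c_3$, the hypotheses of the theorem ensure that $h,\gamma\le1/10$ and $\sqrt2\gamma^2h\le\varepsilon$.

As $(\kappa,\rho)$ ranges over (18), the ratio $h\kappa/\rho$ takes every value between $h\max\{h,\gamma\}$ and $1/100$. Since $m\gamma^2/8000\ge64$, we can arrange that

$$B=\max\Big\{64,\ \frac{m\gamma^2h\max\{h,\gamma\}}{80}\Big\}\lesssim1+\Gamma_C(u).$$

Finally, $\gamma\tau/8\ge u$, so (19) proves the theorem. ∎
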